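# A Simpler Proof of Asymptotic Normality for a Single-Index Risk Score Across Independent Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma et al. (2017) study a partially linear logistic model in which several populations share one single-index function, estimated by B-splines. Their main theorem states that, for independent responses, the profile likelihood estimator taken near the true parameter is root-$n$ consistent, asymptotically linear and normal. We give a simpler proof. After a linear change of spline coordinates, the result follows by comparing two values of the likelihood, and the profile likelihood is never differentiated. We keep the original smoothness assumptions and the full range of knot numbers, and we maximize over a small fixed neighborhood with unrestricted spline coefficients. The original conditions are read with uniform constants, interval supports, and knots inside the support of the true index. We also state two requirements that the original list omits: finite second moments for the linear covariates, and a lower bound on the information about the single-index function.

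**Some Key Words**: Asymptotic linearity; B-splines; Least favorable direction; Logistic regression; Profile likelihood; Single-index models.

**Short title**: A Simpler Proof for Single-Index Risk Scores

## 1 Introduction

A diet score is easiest to use when one score serves every population. Ma et al. (2017) construct such a score by applying an unknown function to a weighted sum of dietary components. Each population may rescale the score and has its own linear covariate effects. Inference about the weights rests on their Theorem 2, which gives the root-$n$ rate, the linear expansion and the normal limit of the spline profile estimator for independent responses. This is the theorem we reprove, under their conditions as made precise and supplemented in Remark 1.

The original argument has three stages. It first linearizes the fitted spline coefficients, using Bernstein's inequality and a maximum-norm bound for the inverse of a growing Gram matrix. It then expands the first two derivatives of the profile likelihood, for which it refers to the arguments of Ai and Chen (2003). Finally it applies Taylor's formula to the profile score, taking consistency for granted.

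We avoid all three stages. The profile estimator maximizes the likelihood jointly in the parameter and the spline, so we may choose any coordinates for that pair. We choose coordinates in which the two are orthogonal. It is then enough to hold the fitted spline coordinate fixed and move the parameter to the value that the theorem predicts. Only a mean-square rate for the spline is needed. The error terms are controlled by second moments and one chaining bound in fixed dimension.

We also prove that the maximizer over a small fixed neighborhood approaches the truth. This step has no counterpart in the original proof, and it is the only place where we use Vapnik–Chervonenkis (VC) theory.

Section 2 gives the model and reviews related proofs. Section 3 defines the estimator and states the theorem, and Section 4 discusses its scope. All proofs are in the Appendix.

## 2 Model and Earlier Work

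### 2.1 Model and Spline Space

We observe $K$ independent random samples of sizes $n_1,\dots,n_K$. Put $n=\sum_k n_k$, and assume $n_k/n\to\pi_k>0$. In population $k$, the binary response satisfies

$$
\mathrm{pr}(Y=1\mid G,X_0,X,Z,GW)=H\{(\beta_{k1}+\beta_{k2}G)\,m(X_0+X^\top\alpha)+Z^\top(\theta_{k1}+\theta_{k2}G)+GW^\top\theta_{k3}\}, \tag{1}
$$

where $H(t)=1/(1+e^{-t})$, $\beta_{11}=-1$, and the first entry of $\theta_{11}$ is zero. The free parameters form a vector $\nu\in\mathbb R^d$ with true value $\nu^0$.

We treat the label $k$ as a covariate. The linear predictor with parameter $\nu$ and single-index function $g$ is then

$$
f_{\nu,g}=\kappa_\nu\, g(U_\alpha)+T^\top\theta,\qquad \kappa_\nu=\beta_{k1}+\beta_{k2}G,\qquad U_\alpha=X_0+X^\top\alpha .
$$

Here $\theta$ collects the free linear coefficients, and $T$ collects the matching entries of $Z$, $GZ$ and $GW$, multiplied by population indicators. At the truth we write

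$$
\kappa=\kappa_{\nu^0},\quad U=U_{\alpha^0},\quad f_0=f_{\nu^0,m},\quad \epsilon=Y-H(f_0),\quad V=H'(f_0).
$$

Let $[a_0,b_0]$ be the support of $U$. Divide it by $N$ interior knots into cells, the longest of which has length $h$. Let $\mathcal G_n$ be the splines of order $r$ with these knots. Since $U_\alpha$ can leave $[a_0,b_0]$ when $\alpha\ne\alpha^0$, the two outer polynomial pieces are continued beyond the endpoints.

### 2.2 Related Proofs

The one-population model goes back to Carroll et al. (1997), and Wang and Cao (2018) establish efficiency of spline estimators for it. Ding and Nan (2011) give a general sieve theorem for twice differentiable criteria, with rate, equicontinuity and smoothness hypotheses to be verified in each model. For least squares, Andresen (2014) obtains a normal limit with a wavelet sieve of dimension $o(n^{1/5})$, while Kuchibhotla and Patra (2020) treat smoothing splines through an approximate efficient score equation. Lee et al. (2025) simplify efficiency proofs when the sieve approximation is contiguous to the truth, which our conditions do not guarantee.

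Our argument is closest in spirit to Shen (1997) and Murphy and van der Vaart (2000), who compare likelihood values along a least favorable direction; see also Severini and Wong (1992). The final comparison is the one in van der Vaart (1998, Theorem 5.23). Our contribution is the treatment of the remainder. It is affine in the spline coefficients and Lipschitz in $\nu$, so that uniformity is needed only in $d$ dimensions.

## 3 Profile Estimator and Main Result

Let $\mathbb P_n$ denote the average over all $n$ observations. If $P_k$ is the law of an observation from population $k$, put $P=\sum_k(n_k/n)P_k$ and $P_\infty=\sum_k\pi_kP_k$. The average loglikelihood of a predictor $f$ is

$$
\ell(f)=\mathbb P_n\{Yf-\log(1+e^f)\}.
$$

The estimator of Ma et al. (2017) is computed in two steps.

**Step 1.** For each $\nu$, maximize $\ell(f_{\nu,g})$ over $g\in\mathcal G_n$.

**Step 2.** Maximize the result over $\nu$ in a neighborhood of $\nu^0$.

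Thus $(\widehat\nu,\widehat m)$ is a joint maximizer of $\ell(f_{\nu,g})$.

Let $Q=\partial f_{\nu,m}/\partial\nu$ at $\nu^0$, and define

$$
\eta(U)=\frac{P(V\kappa Q\mid U)}{P(V\kappa^2\mid U)},\qquad S=Q-\kappa\,\eta(U),\qquad I=\lim_{n\to\infty}P(VSS^\top).
$$

The function $\eta$ is the weighted least squares projection called $\eta^0$ by Ma et al. (2017). By construction,

$$
P(V\kappa S\mid U)=0. \tag{2}
$$

**Theorem 1** *Assume model (1), independent sampling, and Conditions (C1)–(C5) of Appendix A.2. Fix a sufficiently small $\delta_0>0$. With probability tending to one, $\ell(f_{\nu,g})$ attains its maximum over $|\nu-\nu^0|\le\delta_0$ and $g\in\mathcal G_n$. Any maximizer satisfies $|\widehat\nu-\nu^0|=O_p(n^{-1/2})$ and*

$$
n^{1/2}(\widehat\nu-\nu^0)=(\mathbb P_nVSS^\top)^{-1}\,n^{1/2}\,\mathbb P_n\epsilon S+o_p(1)\ \to\ \mathrm{Normal}(0,I^{-1}). \tag{3}
$$

This is Theorem 2 of Ma et al. (2017), including their expansion (8). They scale by $n_1^{1/2}$, which gives the covariance $\pi_1I^{-1}=\{\sum_kc_kP_k(VSS^\top)\}^{-1}$ in the limit, with $c_k=\pi_k/\pi_1$.

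**Remark 1** Conditions (C1)–(C4) are those of Ma et al. (2017), without their restriction on differences of adjacent knot spacings. They require $m\in C^q$ with $2\le q\le r$, $\eta\in C^1$, and $n^{1/(2q+2)}\ll N\ll n^{1/4}$. We read their constants as uniform in $n$ and $\alpha$, and their index supports as intervals. We place the knots in $[a_0,b_0]$, as their Lemma 1 requires.

Condition (C5) is not in their printed list. It asks that $Z$ and $GW$ have finite second moments, which holds for the dummy variables of their application. It also asks that $P(V\kappa^2\mid U)$ be bounded away from zero. The original proof uses such a bound without comment when its Lemma 2 passes from an unweighted to a weighted Gram matrix.

**Remark 2** The efficiency statement of Ma et al. (2017, Theorem 3) follows from (3) by their projection calculation. The score for $\nu$ is $\epsilon Q$, and the scores for $m$ have the form $\epsilon\kappa g(U)$. By (2), $\epsilon S$ is the residual of the former after projection on the latter. Hence $I$ is the efficient information, and $I=\lim P[V\{QQ^\top-\kappa^2\eta(U)\eta(U)^\top\}]$.

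## 4 Discussion

The proof shows where the conditions on the knots enter. The spline is estimated with mean-square rate $\rho=(nh)^{-1/2}+h^q$. Its effect on $\widehat\nu$ is controlled by two products. The first, $h\rho$, comes from approximating $\eta$ by a spline. The second, $\rho^2/h$, comes from moving the argument of the fitted spline. The stated range of $N$ makes both $o(n^{-1/2})$, with no logarithmic loss. No second derivative of a spline appears, so linear splines need no separate treatment.

The result concerns the finite-dimensional parameter under independent responses. We neither use nor reprove the limit theory for $\widehat m$ in Theorem 1 of Ma et al. (2017), or their estimating equation results for correlated diseases. Like the original theorem, ours makes no claim about maximizers outside a neighborhood of $\nu^0$.

## Appendix

### A.1 Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_n^2=\mathbb P_n|\xi|^2$, and $c,C$ for positive constants that may change from line to line. Factors written $O_p$ or $o_p$ never depend on $(\nu,g)$, so each bound is uniform over its stated range. We use Chebyshev's inequality through $E|(\mathbb P_n-P)\xi|^2\le P|\xi|^2/n$.

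Let $B=(B_p)$ be the B-spline basis of $\mathcal G_n$, multiplied by $h^{-1/2}$. We use the following facts, with knots as in (C3) below.

**(F1)** On $[a_0,b_0]$, each $B_p$ is bounded by $h^{-1/2}$ and supported on at most $r$ adjacent cells. At most $r$ of them are nonzero on any cell, and $\int_{a_0}^{b_0}(\lambda^\top B)^2\ge c|\lambda|^2$ (DeVore and Lorentz, 1993, Chapter 5, especially Theorem 4.2).

**(F2)** If $g\in C^j[a_0,b_0]$ with $1\le j\le r$, some $\widetilde g\in\mathcal G_n$ satisfies $\|\widetilde g-g\|_\infty+h\|\widetilde g'-g'\|_\infty\le Ch^j\|g^{(j)}\|_\infty$ on $[a_0,b_0]$ (Schumaker, 1981, Theorem 6.20 and Corollary 6.21).

**(F3)** Suppose a polynomial of degree less than $r$ is bounded by $M$ on a cell. Within distance $O(h)$ of that cell, it is bounded by $CM$ and its derivative by $CM/h$. This follows by rescaling and equivalence of norms.

**(F4)** Let $F$ be a continuous real process on $\{\delta\in\mathbb R^d:|\delta|\le t\}$ with $F(0)=0$. If $\|F(\delta)-F(\delta')\|_{L_s}\le\Lambda|\delta-\delta'|$ for some $s>d$, then $E\sup|F|\le C_{s,d}\Lambda t$. This is Kolmogorov's chaining bound (van der Vaart and Wellner, 1996, Corollary 2.2.5).

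### A.2 Regularity Conditions

**(C1)** $(X_0,X)$ is bounded. For $\alpha$ near $\alpha^0$, the density of $U_\alpha$ under $P_\infty$ is supported on an interval. On that interval it is Lipschitz and bounded away from zero, with constants free of $\alpha$.

**(C2)** $m\in C^q[a_0,b_0]$ with $2\le q\le r$, and $\eta\in C^1[a_0,b_0]$ with $C^1$ norm bounded in $n$.

**(C3)** Every cell has length at least $ch$. Moreover, $nh^4\to\infty$ and $nh^{2q+2}\to0$.

**(C4)** $G$ is bounded, and $I$ is positive definite.

**(C5)** $P_\infty|T|^2<\infty$ and $P(V\kappa^2\mid U)\ge c$.

These conditions give $|S|\le C(1+|T|)$. The function $\eta$ depends on $n$ only through the weights $n_k/n$ in its numerator and denominator, so it converges boundedly almost everywhere. Thus $S$ converges in $L_2(P_\infty)$ and $I$ is well defined. The law of large numbers and the central limit theorem, applied to this limit, yield

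$$
\mathbb P_nVSS^\top=I+o_p(1),\qquad n^{1/2}\mathbb P_n\epsilon S\to\mathrm{Normal}(0,I). \tag{A.1}
$$

Put $\rho=(nh)^{-1/2}+h^q$. Since $2q-1\ge q+1$, Condition (C3) implies

$$
n^{-1/4}=o(h),\qquad h^{-3/2}\rho\to0,\qquad h\rho+\rho^2/h=o(n^{-1/2}). \tag{A.2}
$$

### A.3 A Change of Coordinates and Two Lemmas

Choose spline approximations $\widetilde m$ and $\widetilde\eta$ by (F2), with $j=q$ and $j=1$ respectively. Every pair $(\nu,g)\in\mathbb R^d\times\mathcal G_n$ can be written uniquely as

$$
\nu=\nu^0+\delta,\qquad g=\widetilde m-\delta^\top\widetilde\eta+\lambda^\top B .
$$

Write $\ell(\delta,\lambda)=\ell(f_{\nu,g})$. In these coordinates we have the identity

$$
f_{\nu,g}-f_0=A+\delta^\top S+R,\qquad R=R_0(\delta)+\lambda^\top R_1(\delta), \tag{A.3}
$$

where

$$
\begin{aligned}
A&=\kappa\,(\widetilde m-m+\lambda^\top B)(U),\\
R_0(\delta)&=f_{\nu,\widetilde m-\delta^\top\widetilde\eta}-f_{\nu^0,\widetilde m}-\delta^\top S,\\
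R_1(\delta)&=\kappa_\nu B(U_\alpha)-\kappa B(U).
\end{aligned}
$$

The term $A$ does not involve $\delta$, and $R$ vanishes at $\delta=0$.

**Lemma 1** *For $|\delta|\le h$, let $\varphi(\delta)$ be a function of the covariates with values in a Euclidean space of any dimension. Suppose that $\varphi(0)=0$ and that $\varphi$ is Lipschitz in $\delta$ with nonrandom constant $\Lambda$. Then*

$$
|\mathbb P_n\epsilon\varphi(\delta)|\le O_p(\Lambda)\min(hn^{-1/2},\ n^{-1}+|\delta|^2).
$$

**Proof of Lemma 1**: Take $s=d+2$ and condition on the covariates. The $\epsilon_i$ are independent, centered and bounded, so Hoeffding's inequality gives $\|\sum_i\epsilon_ia_i\|_{L_s}^2\le C\sum_i|a_i|^2$ for scalars $a_i$. The triangle inequality in $L_{s/2}$, applied to the sum of squared coordinates, gives the same bound for vectors.

Hence (F4) applies to $F(\delta)=|\mathbb P_n\epsilon\varphi(\delta)|$, and $E\sup_{|\delta|\le t}F\le C\Lambda tn^{-1/2}$ for $t\le h$. Taking $t=h$ proves the first bound. Splitting the ball at the radii $2^jn^{-1/2}$ proves the second:

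$$
E\sup_{|\delta|\le h}\frac{F(\delta)}{n^{-1}+|\delta|^2}\le C\Lambda\sum_{j\ge0}2^j4^{-j}\le C\Lambda. \qquad\square
$$

**Lemma 2** *For $|\delta|\le h$ and all $\lambda$,*

(a) $|A|\le Ch^{-1/2}(\rho+|\lambda|)$ *and* $\|A\|_n\le O_p(1)(\rho+|\lambda|)$;

(b) $|R|\le C(h+h^{-3/2}|\lambda|)|\delta|$ *and* $\|R\|_n\le O_p(1)(h+h^{-1}|\lambda|)|\delta|$;

(c) $|\mathbb P_n\epsilon A|+|\mathbb P_nVSA|\le O_p(\rho)(\rho+|\lambda|)$;

(d) $|\mathbb P_n\epsilon R|\le O_p(h)(n^{-1}+|\delta|^2)+O_p(1)|\lambda|\min\{\rho,\ h^{-3/2}(n^{-1}+|\delta|^2)\}$.

**Proof of Lemma 2**: We first bound the Lipschitz constants of $R_0$ and $R_1$. Since $|U_\alpha-U|\le Ch$, (C2) and (F2) give

$$
|\widetilde m(U_\alpha)-m(U)|+|\widetilde m'(U_\alpha)-m'(U)|+|\widetilde\eta(U_\alpha)-\eta(U)|\le Ch,\qquad|\widetilde\eta'(U_\alpha)|\le C.
$$

When $U_\alpha\notin[a_0,b_0]$, these bounds follow by applying (F3) on the end cell to $\widetilde m-m(U)$, $\widetilde m'-m'(U)$ and $\widetilde\eta-\eta(U)$.

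With $g=\widetilde m-\delta^\top\widetilde\eta$, the gradient of $R_0$ is

$$
g(U_\alpha)\nabla\kappa_\nu+\kappa_\nu g'(U_\alpha)\nabla U_\alpha+\nabla(T^\top\theta)-\kappa_\nu\widetilde\eta(U_\alpha)-S .
$$

This equals $Q-\kappa\eta(U)-S+O(h)=O(h)$, so $R_0$ has Lipschitz constant $Ch$. For linear splines, use one-sided derivatives along segments.

Let $J_p$ consist of the points of $[a_0,b_0]$ within distance $Ch$ of the support of $B_p$. Each $J_p$ has length $O(h)$, and each point lies in a bounded number of them. By (F1) and (F3), the $p$th coordinate of $R_1$ has Lipschitz constant $Ch^{-3/2}1(U\in J_p)$. Thus $R_1$ has Lipschitz constant $Ch^{-3/2}$. Together with (F1) and (F2), this proves the pointwise bounds in (a) and (b), and Lemma 1 proves (d).

The bounded overlap also gives

$$
\{\lambda^\top B(U)\}^2\le C\sum_p\lambda_p^2\,1(U\in J_p),\qquad(\lambda^\top R_1)^2\le Ch^{-3}|\delta|^2\sum_p\lambda_p^2\,1(U\in J_p).
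$$

Chebyshev's inequality for the vector of these indicators shows that

$$
\max_p\mathbb P_n1(U\in J_p)\le Ch+O_p(n^{-1/2})=O_p(h).
$$

The remaining bounds in (a) and (b) follow.

Finally, let $\xi$ be $\epsilon\kappa$ or a coordinate of $V\kappa S$. Then $P\xi^2\le C$, and $P(\xi\mid U)=0$ by the model or by (2). Chebyshev's inequality gives

$$
\mathbb P_n\xi(\widetilde m-m)(U)=O_p(h^qn^{-1/2}),\qquad|\mathbb P_n\xi B(U)|=O_p\{(nh)^{-1/2}\},
$$

which proves (c). $\square$

### A.4 Proof of Theorem 1

Every maximizer belongs to the closed, nonempty set

$$
\mathcal M=\{(\delta,\lambda):|\delta|\le\delta_0,\ \ell(\delta,\lambda)\ge\ell(0,0)\}.
$$

Since $H'\le1/4$, we have $\ell(0,0)-\ell(f_0)\ge\mathbb P_n\epsilon A-\|A\|_n^2/8$, with $A$ evaluated at $\lambda=0$. Lemma 2 therefore gives

$$
\ell(\delta,\lambda)-\ell(f_0)\ge-O_p(\rho^2)\quad\text{on }\mathcal M. \tag{A.4}
$$

Appendix A.5 deduces the following crude bound from (A.4).

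**Lemma 3** *If $\delta_0$ is sufficiently small, then $\sup_{\mathcal M}|\delta|=o_p(n^{-1/4})$.*

**The rate.** We show that

$$
\sup_{\mathcal M}(|\delta|+|\lambda|)=O_p(\rho). \tag{A.5}
$$

By Lemma 3 we may assume $|\delta|\le n^{-1/4}=o(h)$. Put

$$
x=\rho+|\delta|+|\lambda|,\qquad\Delta=f_{\nu,g}-f_0,\qquad\Phi=(S^\top,\kappa B(U)^\top)^\top,\qquad\mathcal E=\{|T|\le1/h\}.
$$

The matrix $PV\Phi\Phi^\top$ is block diagonal by (2). Its eigenvalues are bounded below by (C1), (C4), (C5) and (F1). Since $|\Phi|^2\le C(|T|^2+h^{-1})$, we have, in Frobenius norm,

$$
E|(\mathbb P_n-P)V\Phi\Phi^\top1_{\mathcal E}|^2\le\frac{C}{nh^4}\to0,\qquad|PV\Phi\Phi^\top1_{\mathcal E^c}|\le CP|T|^21_{\mathcal E^c}\to0.
$$

By (A.3) and Lemma 2(b), $\|\Delta-(\delta^\top,\lambda^\top)\Phi\|_n\le C\rho+o_p(1)x$. Hence, with probability tending to one,

$$
\mathbb P_nV\Delta^21_{\mathcal E}\ge cx^2-C\rho^2. \tag{A.6}
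$$

Next, $|H''|\le H'$ implies $H'(f_0+t)\ge Ve^{-|t|}$. Integrating twice, as in Bach (2010), and using $e^{-t}-1+t\ge t^2/(2+t)$ for $t\ge0$, we obtain

$$
\ell(\delta,\lambda)-\ell(f_0)\le\mathbb P_n\epsilon\Delta-\mathbb P_n\frac{V\Delta^2}{2+|\Delta|}.
$$

Lemma 2 and (A.1) give $\mathbb P_n\epsilon\Delta\le O_p(1)(\rho x+h|\delta|^2)$. Lemma 2 also gives $|\Delta|\le C(1+h^{-1/2}x)$ on $\mathcal E$. Combining these bounds with (A.4) and (A.6), we find that on $\mathcal M$

$$
cx^2-C\rho^2\le O_p(1)(1+h^{-1/2}x)(\rho x+h|\delta|^2)\le O_p(\rho)\,x+o_p(1)\,x^2 .
$$

The last step uses $h^{-1/2}\rho\to0$ and $|\delta|\le\min(x,h)$. Since $\rho\le x$, this proves (A.5). In particular, with probability tending to one, $\mathcal M$ is compact and a maximizer $(\widehat\delta,\widehat\lambda)$ exists.

**The expansion.** Fix $M$, let $|\delta|+|\lambda|\le M\rho$, and put $D=\delta^\top S+R$. The predictors at $(0,\lambda)$ and $(\delta,\lambda)$ are $f_0+A$ and $f_0+A+D$. Taylor's formula for $\log(1+e^t)$ gives

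$$
\ell(\delta,\lambda)-\ell(0,\lambda)=\mathbb P_n\epsilon D-\mathbb P_n\{H(f_0+A)-H(f_0)\}D-\tfrac12\mathbb P_nV^*D^2,
$$

where $|V^*-V|\le\min(1,|A|+|D|)$. We treat the three terms by Lemma 2 and (A.2).

By part (d), the first term is $\delta^\top\mathbb P_n\epsilon S+o_p(n^{-1}+|\delta|^2)$.

In the second term, $H(f_0+A)-H(f_0)$ is bounded by $|A|$ and differs from $VA$ by at most $A^2$. By parts (a)–(c), the absolute value of this term is at most

$$
|\delta|\big(|\mathbb P_nVSA|+\max_i|A_i|\,\|A\|_n\|S\|_n\big)+\|A\|_n\|R\|_n=O_p(h\rho+\rho^2/h)|\delta|=o_p(n^{-1/2})|\delta| .
$$

For the third term, the pointwise bounds give $|A|=o(1)$ and $|R|=o(1)|\delta|$. Thus $|D|\le C(1+|T|)|\delta|$ and $|V^*-V|\le\min\{1,o(1)(1+|T|)\}$. Dominated convergence and Markov's inequality yield $\mathbb P_n|V^*-V|D^2=o_p(|\delta|^2)$. By (A.1), $\mathbb P_nVD^2=\delta^\top I\delta+o_p(|\delta|^2)$.

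Altogether, uniformly over $|\delta|+|\lambda|\le M\rho$,

$$
\ell(\delta,\lambda)-\ell(0,\lambda)=\delta^\top\mathbb P_n\epsilon S-\tfrac12\delta^\top I\delta+o_p(n^{-1}+|\delta|^2). \tag{A.7}
$$

**The comparison.** Let $\delta^*=I^{-1}\mathbb P_n\epsilon S=O_p(n^{-1/2})$. By (A.5), the expansion (A.7) applies at both $(\widehat\delta,\widehat\lambda)$ and $(\delta^*,\widehat\lambda)$. The first point is a maximizer, and the second is admissible with probability tending to one. Therefore

$$
0\le\ell(\widehat\delta,\widehat\lambda)-\ell(\delta^*,\widehat\lambda)=-\tfrac12(\widehat\delta-\delta^*)^\top I(\widehat\delta-\delta^*)+o_p(n^{-1}+|\widehat\delta-\delta^*|^2).
$$

Since $I$ is positive definite, $\widehat\delta=\delta^*+o_p(n^{-1/2})$. The theorem now follows from (A.1). $\square$

### A.5 Proof of Lemma 3

Let $L_f=H\{(2Y-1)f\}$ be the likelihood of one observation, and put $L_0=L_{f_0}$. Following the standard device of mixing with the truth (van de Geer, 2000, Chapter 4), define

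$$
\phi_f=\min\Big\{\log\frac{L_f+L_0}{2L_0},\ 2\log n\Big\}.
$$

The lemma follows at once from two claims about $f=f_{\nu,g}$:

$$
\sup_{\mathcal M}P\phi_f^2=o_p(n^{-1/2}), \tag{A.8}
$$

$$
P\phi_f^2\ge c|\delta|^2\quad\text{for all }g,\text{ all sufficiently small }|\delta|\text{ and all large }n. \tag{A.9}
$$

**Proof of (A.8).** With probability at least $1-2/n$, every observation has $L_0\ge n^{-2}$, so the truncation in $\phi_f$ is inactive. Concavity of the logarithm then gives the first inequality in

$$
\ell(f)-\ell(f_0)\le2\mathbb P_n\phi_f,\qquad P\phi_f\le-\tfrac14P\phi_f^2. \tag{A.10}
$$

The second holds because $Pe^{\phi_f}\le1$, $\phi_f\ge-\log2$, and $e^t\ge1+t+t^2/4$ for $t\ge-\log2$.

We use the following case of Pollard (1984, Theorem II.37). Let $\mathcal F_n$ be classes of functions bounded by one and measurably indexed by finitely many real parameters. Suppose their $L_1$ covering numbers at radius $t\in(0,1)$ are at most $Ct^{-C}$, uniformly over probability measures and $n$. If their second moments are at most $\tau_n$, where $n\tau_n/\log n\to\infty$, then sample and population means for an i.i.d. sample differ by $o_p(\tau_n)$, uniformly over $\mathcal F_n$.

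Split $\phi_f$ into the $N+1$ pieces $\xi=\phi_f1(U_\alpha\in J)$, where $J$ runs over the intervals into which the knots cut the line. Within one population, on $\{U_\alpha\in J\}$, the predictor $f$ is a polynomial of degree at most $r$ in $(G,X_0,X,T)$. The inequality $t<\phi_f$ compares $(2Y-1)f$ with a possibly infinite threshold that does not depend on $(\nu,g)$, and the sets $\{U_\alpha\in J\}$ are slabs. Hence the pieces form a VC-subgraph class whose index is bounded in $n$. The functions $\xi/(2\log n)$, and their multiples by constants in $[0,1]$, therefore have the required covering numbers (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.17 and 2.6.18).

Put $\sigma^2=n^{-3/4}$. Using a rescaling familiar from Bartlett et al. (2005), apply Pollard's theorem in each population to

$$
\frac{\sigma^2}{\sigma^2+P\xi^2}\cdot\frac{\xi}{2\log n},\qquad\text{with }\tau_n=\frac{C\sigma^2}{(\log n)^2}.
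$$

This gives $|(\mathbb P_n-P)\xi|\le o_p(1)(\sigma^2+P\xi^2)$. Summing over the pieces, and using $N=o(n^{1/4})$, we obtain

$$
|(\mathbb P_n-P)\phi_f|\le o_p(1)(n^{-1/2}+P\phi_f^2).
$$

By (A.4) and (A.10), it follows that on $\mathcal M$

$$
\{\tfrac12-o_p(1)\}P\phi_f^2\le O_p(\rho^2)+o_p(n^{-1/2})=o_p(n^{-1/2}).
$$

**Proof of (A.9).** This is a local identification statement; see Chen et al. (2014) for general results of this type. We argue directly, taking all expectations under $P_\infty$.

We first show that, for integrable $w$, the measure $\mu_\alpha^w=E\{w\,1(U_\alpha\in\cdot)\}$ is continuous in total variation at $\alpha^0$. By conditioning, we may take $w$ to be a function of $(X_0,X)$. Trigonometric polynomials are dense in $L_1$, and $\|\mu_\alpha^w-\mu_\alpha^{w'}\|_{\mathrm{TV}}\le E|w-w'|$. It therefore suffices to take $w=\exp\{i(s_0X_0+s^\top X)\}$.

For this $w$, the Fourier transform of $\mu_\alpha^w$ at $t\neq-s_0$ is

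$$
E\exp\{i(t+s_0)U_{\alpha'}\},\qquad\alpha'=\frac{t\alpha+s}{t+s_0}.
$$

For large $|t|$ and $\alpha$ near $\alpha^0$, Condition (C1) applies to $\alpha'$. The density of $U_{\alpha'}$ then has uniformly bounded variation, so the transform is bounded by $C/|t|$. By dominated convergence, the transforms converge in $L_2$ as $\alpha\to\alpha^0$. By Plancherel's theorem, so do the densities of $\mu_\alpha^w$. Their supports are uniformly bounded, so they also converge in $L_1$, as required.

This has the following consequence.

> (∗) If $\alpha_j\to\alpha^0$, every weak $L_2$ limit of uniformly bounded functions of $U_{\alpha_j}$ is a function of $U$.

Indeed, if $w\in L_2$ and $E(w\mid U)=0$, then $\mu_{\alpha^0}^w=0$ and $\|\mu_{\alpha_j}^w\|_{\mathrm{TV}}\to0$. The weak limit is therefore orthogonal to every such $w$.

Now suppose that (A.9) fails. Since $P\ge P_\infty/2$ for large $n$, there are predictors $f_j=f_{\nu_j,g_j}$ with $0\ne\delta_j\to0$ and $\phi_{f_j}/|\delta_j|\to0$ in $L_2$. Passing to a subsequence, assume that this convergence is almost sure and that $\delta_j/|\delta_j|\to v$, where $|v|=1$.

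At each sample point, $\log\{(L_f+L_0)/(2L_0)\}$ is strictly monotone in $f$ and vanishes at $f_0$ with slope $\epsilon/2\ne0$. Hence $(f_j-f_0)/|\delta_j|\to0$ almost surely. Extend $m$ to a $C^1$ function on the line, and put $\gamma_j=(m-g_j)(U_{\alpha_j})/|\delta_j|$. Then

$$
\kappa_{\nu_j}\gamma_j=\frac{f_{\nu_j,m}-f_0}{|\delta_j|}-\frac{f_j-f_0}{|\delta_j|}\to v^\top Q\quad\text{almost surely.} \tag{A.11}
$$

Let $\zeta_j=\arctan\gamma_j$. Along a further subsequence, $\zeta_j$ and $\zeta_j^2$ have weak limits $\zeta$ and $\chi$, which are functions of $U$ by (∗). On $\{\kappa\ne0\}$, (A.11) shows that $\zeta_j\to\arctan(v^\top Q/\kappa)$. Thus $\chi=\zeta^2$ and $|\zeta|<\pi/2$ on that event. Since $\mathrm{pr}(\kappa\ne0\mid U)>0$ by (C5), both relations hold almost surely.

It follows that $E\zeta_j^2\to E\zeta^2$, so $\zeta_j\to\zeta$ in $L_2$ and $\gamma_j\to\tan\zeta$ in probability. By (A.11), $v^\top Q=\kappa\tan\zeta$ almost surely. Because $\tan\zeta$ is a function of $U$, the definition of $\eta$ gives $v^\top\eta(U)=\tan\zeta$. Hence $v^\top S=0$ and $v^\top Iv=0$, contradicting (C4). This proves (A.9) and the lemma. $\square$
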